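# Downstream Variables Can Dictate Greedy Causal Orders under Additive-Noise Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

TOPIC (Xu, Mameche and Vreeken, 2025) orders variables by repeatedly selecting the one that does best in pairwise compression contests. We show that no additive-noise score can make this procedure correct on all Gaussian causal additive models, even with infinite data. Take any such model on $p\ge2$ variables with finite moments, and any target order. Two additional downstream variables force the target order, simultaneously for every additive-noise code and for every selection rule that picks an outright winner of the contests. Each winner prevails by an arbitrarily large margin, and identifiability and faithfulness are preserved. For Gaussian codes one variable suffices, and it defeats every lookahead short of exhaustive search. For large margins, the number of added variables is optimal, as is the leading constant in the log signal-to-noise ratio of the single variable.

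## 1 INTRODUCTION

Recording a further effect of a system does not change the causal relations within it. Ideally, it should not change the relations that a discovery method reports either.

We study this requirement for TOPIC [Xu et al., 2025], which builds a causal order from the sources down. For each pair of remaining variables, it asks which one compresses the other better, and it selects the variable with the best worst case. This is correct if every variable whose parents are already placed wins against its descendants. Xu et al. state that condition in terms of Kolmogorov complexity and argue for it in additive models. In practice, they use spline regression with a Gaussian code for the residuals. Suhr et al. [2026] scale the method to 1600 variables and add a histogram code.

Can the guarantee be transferred to such scores, perhaps with a more flexible residual code, another selection rule, or some lookahead? Existing counterexamples do not settle this. They concern a different greedy algorithm on particular three-node models [Gao et al., 2020], or misspecified noise [Schultheiss and Bühlmann, 2023].

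In this work, we start from an *arbitrary* Gaussian causal additive model with finite moments and an *arbitrary* target order. We leave the model untouched and add only effects. In the population limit, we prove the following.

- One common effect forces the target order for Gaussian codes, at every lookahead depth short of exhaustive search (Theorem 3.2).
- Two effects force it for all additive-noise codes at once, under any rule that selects an outright winner when there is one (Theorem 3.3).
- For TOPIC's own rule, $2p$ effects with one parent each suffice, so that the method fails even on trees (Theorem 3.4).

In each case the score is well specified, and the true orders remain globally optimal.

## 2 PRELIMINARIES

We first fix the models, the scores and the search procedure. All logarithms are natural, and $h$ denotes differential entropy.

### 2.1 Problem Setup

A *Gaussian causal additive model* (CAM) consists of a DAG and equations
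$$X_j=\sum_{i\in \mathrm{pa}_j}f_{ij}(X_i)+N_j ,$$
with independent, non-degenerate Gaussian noise. All variables have finite variance.

**Assumption 2.1.** *[Base Model] The variables $X=(X_1,\dots,X_p)$, $p\ge2$, follow a Gaussian CAM, and all their moments are finite.*

This holds, for example, for polynomial or bounded mechanisms. **The numbering $X_1,\dots,X_p$ is the target order.** It is arbitrary and may be the reverse of a true order.

An *extension* is a Gaussian CAM that keeps the base equations and adds new variables with standard normal noise. No new variable is therefore a cause of a base variable. An extension is *smooth* if each new mechanism is a non-constant trigonometric polynomial with real frequencies. Such mechanisms are bounded, analytic and nonlinear.

Among Gaussian CAMs with nonlinear, three times differentiable mechanisms, the distribution determines the DAG [Peters et al., 2014; Bühlmann et al., 2014]. Smooth extensions of these models stay in this identifiable class.

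### 2.2 Additive-Noise Codes

A score assigns a per-sample code length $\ell(Y\mid S)$ to a variable $Y$ and a set $S$ of other variables. We work in the population limit, where parameter costs vanish. Consider the two extremes
$$\ell^-(Y\mid S)=\inf_{f,\,q}\ \mathbb E\big[-\log q\big(Y-f(S)\big)\big],$$
$$\ell^+(Y\mid S)=\tfrac12\log\Big(2\pi e\inf_{f\text{ additive}}\mathbb E\big(Y-f(S)\big)^2\Big).$$
The *entropy code* $\ell^-$ allows any measurable regression function $f$ and any residual density $q$. The code $\ell^+$ allows only additive regression and Gaussian residuals. It is TOPIC's score with an unrestricted spline basis.

**Definition 2.2.** *[Codes] An* additive-noise code *is a score that depends only on the law of $(Y,S)$, does not increase when $S$ grows, and satisfies $\ell^-\le\ell\le\ell^+$. It is a* Gaussian code *if also $\ell(Y\mid S)\ge\frac12\log\big(2\pi e\,\mathbb E\operatorname{Var}(Y\mid S)\big)$.*

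By Gibbs' inequality, $\ell(Y\mid S)\ge h(Y\mid S)$. Equality holds along a topological order of a Gaussian CAM. True orders thus minimize the total length $\sum_k\ell(V_k\mid V_1,\dots,V_{k-1})$ under every additive-noise code.

### 2.3 Greedy Ordering

The gain from adding $V$ to the predictors $S$ of $Y$ is
$$g(V,Y\mid S)=\ell(Y\mid S)-\ell(Y\mid S\cup\{V\}).$$
TOPIC maintains a parent set $S_Y$ for each variable, initially empty, and compares pairs through
$$\Delta(V,Y)=g(V,Y\mid S_Y)-g(Y,V\mid S_V).$$
Given a threshold $\tau\ge0$, each round has three steps.

1. Select the remaining $V$ that maximizes $\min_Y\Delta(V,Y)$, where $Y$ ranges over the other remaining variables.
2. Add $V$ to $S_Y$ for each remaining $Y$ with $g(V,Y\mid S_Y)>\tau$.
3. Prune parents of $V$ whose removal costs at most $\tau$.

Step 1 is the *maximin rule*. We call any rule *Condorcet* if it selects $V$ whenever $\Delta(V,Y)>0$ for all other remaining $Y$. The maximin rule is an example.

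We also consider *lookahead of depth $d$*. In a sequence of variables, $V$ *saves* $\ell(V\mid\emptyset)-\ell(V\mid\text{predecessors of }V)$. Each round finds the continuation by $d$ variables, or by all if fewer remain, with the largest total saving. It then commits to the first of them.

## 3 DICTATING THE ORDER

We now state our results. The forced orders look exactly as a successful run of TOPIC should: in every round, one variable clearly beats all others.

**Definition 3.1.** *[Dominant Order] An order $(V_1,V_2,\dots)$ of all variables is $\gamma$-dominant if for all $k<j$, with $S=\{V_1,\dots,V_{k-1}\}$,*
$$g(V_k,V_j\mid S)-g(V_j,V_k\mid S)\ge\gamma .$$

Gains are non-negative, so this also gives $g(V_k,V_j\mid S)\ge\gamma$. Let $\gamma>\tau$. By induction, every Condorcet rule selects $V_k$ in round $k$, and $V_k$ becomes a parent of all remaining variables.

### 3.1 Gaussian Codes

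**Theorem 3.2.** *[One Common Effect] Under Assumption 2.1, for all sufficiently large $\gamma$ there is a smooth extension by one variable $W$, faithful if the base model is, such that for every Gaussian code:*

1. *The order $(W,X_1,\dots,X_p)$ is $\gamma$-dominant. Dropping any predecessor from the predictors of any $X_j$ costs at least $\gamma$.*
2. *Lookahead of every depth $2\le d\le p$ returns this order.*
3. *The orders of minimum total length are exactly those of the base model, followed by $W$.*

*Moreover, $\frac12\log\operatorname{Var}W=(1+o(1))\,\gamma\,p(p+1)/2$ as $\gamma\to\infty$.*

We prove Theorem 3.2 in Appendix B.2. By the first part, TOPIC outputs every edge $X_i\to X_j$ with $i<j$. If the target order reverses a true order, it therefore reverses every edge of the base model. The range of depths is sharp, since depth $p+1$ is exhaustive search, which is unaffected by the third part.

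### 3.2 All Additive-Noise Codes

The Gaussian code wastes bits on residuals that are far from Gaussian. Learning the residual density does not remove the problem.

**Theorem 3.3.** *[Two Effects] Under Assumption 2.1, for every $\gamma>0$ there is a smooth extension by two variables $U,W$, faithful if the base model is, such that for every additive-noise code the order $(W,X_1,\dots,X_p,U)$ is $\gamma$-dominant. Dropping any predecessor from the predictors of any $X_j$ costs at least $\gamma$.*

The proof is in Appendix B.3. Here $W$ is the unique sink, and every source loses to it by at least $\gamma$. Thus no additive-noise code satisfies the code-length version of Assumption 3.4 of Xu et al. [2025] on all faithful, identifiable Gaussian CAMs. Their correctness theorem for the oracle is conditional on that assumption and is not contradicted.

For the maximin rule, common effects are not needed at all.

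**Theorem 3.4.** *[Single Parents] Under Assumption 2.1, there is a smooth extension by paths $X_i\to U_i\to W_i$, $i=1,\dots,p$, such that for every additive-noise code and every threshold, the maximin rule selects the base variables in the order $X_1,\dots,X_p$.*

The proof is in Appendix B.4. If the base graph is a directed tree, so is the extended graph. We make no faithfulness claim for this extension.

### 3.3 Optimality

For large margins, Theorem 3.2 uses asymptotically the smallest possible log signal-to-noise ratio, and Theorem 3.3 uses the fewest possible variables.

**Theorem 3.5.** *[Converse] Under Assumption 2.1, consider any extension by one variable $W$.*

1. *If an order starting with $W$ is $\gamma$-dominant for some additive-noise code, then*
$$\tfrac12\log\operatorname{Var}W\ \ge\ \gamma\,\frac{p(p+1)}2-\Big(\sum_i\ell^+(X_i\mid\emptyset)-h(X)\Big).$$
2. *Under the entropy code, no order is $\gamma$-dominant once $\gamma$ exceeds the finite constant $\max_i I(X_i;X_{-i})$.*

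The proof is in Appendix B.5.

## 4 CONSTRUCTION

We store digits of the base variables in $W$. The first digit of each $X_j$ can be read from $W$, so $W$ compresses every $X_j$ and wins the first round. For $i<j$, digit $i+1$ of $X_j$ is stored under a one-time pad whose key comes from the deep digits of $X_i$. Once $W$ is a predictor, $X_i$ unlocks a further digit of $X_j$. In the other direction, $X_j$ only reveals a key, which does not help to encode $X_i$.

### 4.1 Digits and Keys

Let $H$ be a large prime and $a=\log H$. Asymptotic notation refers to $H\to\infty$, with constants that depend only on the base model. A quantity is *negligible* if it is $O(H^{-t})$ for every $t$.

Expand a real variable in base $H$ as
$$V=\lfloor V\rfloor+\sum_{r\ge1}D_r(V)H^{-r}.$$
Identify digits with elements of the field $\mathbb F_H$, and put $\chi(x,y)=y/\max(x,1)\in\mathbb F_H$. The level sets of $\chi$ are
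$$A_c=\{(x,\,cx \bmod H):x\ne0\}\cup\{(0,c)\}.$$
Each has $H$ points and is, up to one point, a line of slope $c$. Lines of different slopes cannot be aligned by shifts. This is why knowing the slope will be of no use to an additive-noise code.

For $t=0,\dots,2p$, define the *keys*
$$M_t(V)=\chi\big(D_{p+2t+1}(V),\,D_{p+2t+2}(V)\big).$$
They use the digits in positions $p+1,\dots,n$, where $n=5p+2$. We also set
$$R_t(V)=1+\big(M_t(V)\bmod \tfrac{H-1}{2}\big),\qquad \lambda(c,R)=(R,\ cR\bmod H)\in A_c .$$
For $R,R'\in\{1,\dots,\frac{H-1}2\}$, the slope $c$ can be recovered from $\lambda(c,R)$. It can also be recovered from the integer sum $\lambda(c,R)+\lambda(c,R')$, because $R+R'\not\equiv0 \pmod H$.

### 4.2 Packing

We need an integer $L\to\infty$ with $\log L=o(a)$ such that $P(|V|\ge L/4)$ is negligible whenever $V$ is a base variable or standard normal. Let $e^{-\psi(L)}$ be the largest of these probabilities. Finite moments give $\psi(L)/\log L\to\infty$, so the least $L$ with $\psi(L)\log L\ge a^2$ works.

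For an integer $z_0$ and *fields* $z_1,\dots,z_m\in\{0,\dots,2H-1\}$, write
$$\langle z_0;z_1,\dots,z_m\rangle=L\sum_{r=0}^m z_r(2H)^{m-r}.$$
This expression is linear in its entries, and the entries can be decoded after any perturbation smaller than $L/2$. A pair counts as two fields.

Let $K_i=\lfloor X_i\rfloor$ if $|\lfloor X_i\rfloor|<L$, and $K_i=0$ otherwise. The *header*
$$B=(2L)^{p+1}\sum_i\mathbb I[X_i\ge0]+\sum_iK_i(2L)^{i-1}$$
depends only on the integer parts of the $X_i$, and it determines all $K_i$. Finally, let
$$c_i=D_1(X_i),\qquad \sigma_{ij}=D_{i+1}(X_j)+M_j(X_i)\quad(i<j).$$

### 4.3 The Extensions

We specify each new variable $Y$ by an *ideal mean* $\mu_Y$.

**One common effect.** With $m=p(p+1)/2$ fields,
$$\mu_W=\big\langle B;\ (c_i)_i,\ (\sigma_{ij})_{i<j}\big\rangle. \tag{1}$$

**Two effects.** The parents of $U$ are the base variables. The parents of $W$ are the base variables and $U$. We set
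$$\begin{aligned}\mu_U&=\big\langle 0;\ c_1,\dots,c_p,\ M_1(X_1),\dots,M_p(X_p)\big\rangle,\\ \mu_W&=\big\langle B;\ \big(\lambda(c_i,R_0(X_i))+\lambda(c_i,R_i(U))\big)_i,\ (\sigma_{ij})_{i<j}\big\rangle .\end{aligned}\tag{2}$$

**Paths.** For each $i$,
$$\begin{aligned}\mu_{U_i}&=\big\langle K_i;\ D_1(X_i),\dots,D_i(X_i),\ M_0(X_i),\dots,M_p(X_i)\big\rangle,\\ \mu_{W_i}&=\big\langle K_i;\ \big(\lambda(D_r(X_i),R_{p+r}(U_i))\big)_{r\le i},\ M_0(U_i),\dots,M_p(U_i)\big\rangle .\end{aligned}\tag{3}$$

Appendix A.1 realizes these means, up to negligible error, with smooth additive mechanisms.

## 5 RELATED WORK

Our results connect to work on greedy search, on the choice of score, and on the sensitivity of causal discovery to the set of observed variables.

**Greedy search.** The closest earlier result is Example 5 of Gao et al. [2020], a family of identifiable three-node models on which the greedy step of CAM [Bühlmann et al., 2014] errs. Chickering et al. [2004] prove that large-sample structure learning is NP-hard for discrete networks. Both results rest on particular instances. Ours apply to extensions of every base model, prescribe the output, and hold across a class of scores. For directed trees, Jakobsen et al. [2022] minimize Gaussian and entropy scores exactly from pairwise regressions. The failure in Theorem 3.4 is therefore one of search.

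**Scores.** Schultheiss and Bühlmann [2023] show that Gaussian scores can prefer wrong directions under non-Gaussian noise. In our models all noise is Gaussian. Cai et al. [2019] point out that nonlinear additive-noise models are not closed under marginalizing mediators. Our constructions exploit this.

**Other methods.** Faller et al. [2024] evaluate discovery algorithms by their agreement across subsets of variables. Our examples violate such agreement as strongly as an order can. Top-down methods based on residual independence tests [Hiremath et al., 2025] are outside our scope.

**Techniques.** The question resembles controlling an election by adding candidates [Bartholdi et al., 1992]. Here, however, a selected candidate also changes the later contests. We borrow the one-time pad [Shannon, 1949], the low cross-correlation of linear congruence codes [Titlebaum, 1981], and the collision-probability argument behind the leftover hash lemma [Impagliazzo et al., 1989].

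## 6 CONCLUSION

We showed that, for every additive-noise code, two downstream variables can dictate the greedy order of any Gaussian CAM with finite moments. Large and mutually consistent pairwise margins therefore do not certify a causal order.

**Limitations.** The results are worst-case. The added mechanisms oscillate rapidly and have a high signal-to-noise ratio, so they do not conflict with TOPIC's good benchmark performance. The conclusions about greedy search rest on finitely many strict inequalities. They thus hold with probability tending to one for consistent estimates of the code lengths, but need not hold for a coarse, fixed spline basis. We make no claim about Kolmogorov complexity itself or about multi-context data.

**Future Work.** It remains open whether location-scale or post-nonlinear codes can be dictated in the same way, and which smoothness bounds make pairwise contests reliable.

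## A Tools

### A.1 Smooth and Faithful Mechanisms

For a new variable $Y$, put $\tilde N_Y=Y-\mu_Y$. We choose the mechanisms so that
$$\tilde N_Y=N_Y+e_Y,\qquad \|e_Y\|_2\text{ negligible}, \tag{4}$$
where $e_Y$ depends only on variables generated before $Y$. It follows that $|\tilde N_Y|<L/2$ outside an event of negligible probability. The entries of $\mu_Y$ can then be decoded from $Y$. Decoders return zero on out-of-range inputs, so they are bounded by a power of $H$.

To obtain (4), treat the new variables in causal order. The mean in (1) and the means of $U$ and $U_i$ are additive in the parents. In $\mu_W$ of (2), replace $c_i$ in the term $\lambda(c_i,R_i(U))$ by its value decoded from $U$. In $\mu_{W_i}$, decode $K_i$ and the digits of $X_i$ from $U_i$. The resulting functions are additive in the parents and differ negligibly from the ideal means in $L^2$.

By uniqueness of Fourier transforms, non-constant trigonometric polynomials are dense in $L^2$ of every probability measure on $\mathbb R$. Approximating each additive term to within $e^{-H}$ gives (4).

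In (1) and (2), each new variable is a child of all earlier variables. The next lemma, applied as each one is added and with $(\alpha,\theta)$ close enough to $(1,0)$, preserves faithfulness.

**Lemma A.1.** *Let $V_1,\dots,V_d$ follow a faithful Gaussian CAM, let the $f_i$ be bounded, and let*
$$Y=\sum_i\big(\alpha f_i(V_i)+\theta_i\sin V_i\big)+N$$
*with independent standard normal $N$. For almost all $(\alpha,\theta)$, the joint law is faithful to the graph in which $Y$ is a child of every $V_i$.*

*Proof.* It suffices to consider the conditional independence of two single variables given a set. If $Y$ does not occur in the statement, d-separation is the same as in the original graph. If $Y$ occurs, the two variables are d-connected, and we must show that the statement fails.

The statement is an almost-everywhere identity between products of marginal densities. At each fixed point, both sides are real analytic in $(\alpha,\theta)$, since the mechanisms are bounded and $N$ is Gaussian. Suppose the identity fails on a set of positive measure for one parameter value. By analyticity and Fubini's theorem, it then fails for almost all parameter values. We give such a value, with $\alpha=0$, in each case.

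- For $V_i\perp Y\mid S$, take $Y=\sin V_i+N$. The density of $V$ is positive, so $\sin V_i$ is not a function of $S$.
- For $V_i\perp V_j\mid S\cup\{Y\}$, take $Y=N$ if $V_i$ and $V_j$ are dependent given $S$. Otherwise take $Y=\sin V_i+\sin V_j+N$. The only factor of the density of $(V_i,V_j,S,Y)$ that involves both $v_i$ and $v_j$ is then $\exp(-\sin v_i\sin v_j)$, which does not factorize.

There are finitely many statements, so the claim follows. □

### A.2 A Reference Distribution

Let $P$ be the law of the extension. We define a second law $P_0$ on the same variables, under which the base variables and all $\tilde N_Y$ are independent.

- The $X_i$, $\tilde N_U$ and $\tilde N_{U_i}$ have density proportional to $e^{-|\lfloor x\rfloor|}$.
- The $\tilde N_W$ and $\tilde N_{W_i}$ are standard normal.

Under $P_0$, the digits of the variables in the first group are independent, uniform, and independent of the integer parts. Their keys are therefore independent and uniform as well. Since $\mu_U$ is an integer, $U$ has the same digits and keys as $\tilde N_U$. The same holds for $U_i$.

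By the chain rule,
$$\mathrm{KL}(P\,\|\,P_0)=O(1). \tag{5}$$
Indeed, the base variables contribute $-h(X)+\sum_i\mathbb E|\lfloor X_i\rfloor|+O(1)$, which is finite and independent of $H$. By (4), each $U$ or $U_i$ contributes $O(1)$, and each $W$ or $W_i$ contributes $\frac12\|e_Y\|_2^2$.

### A.3 Hidden Digits

Let $Z$ be side information. We say that digits $V_1,\dots,V_\nu\in\{0,\dots,H-1\}$ are *hidden from $Z$* if, under $P_0$, they split into blocks as follows. Each block has a label that is a function of $Z$, and the labels are independent. Given $Z$, the blocks are independent, and the law of each depends only on its label. Each block has one of three types.

- **Free:** a uniform digit, with a constant label.
- **Masked:** a uniform digit $D$ with label $D+M$, where $M$ is an independent uniform digit.
- **Line:** a pair with a uniform label $c\in\mathbb F_H$. Given $c$, the pair lies in $A_c$ and takes each value with probability at most $3/H$.

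Hidden digits cost their full length under every additive-noise code.

**Lemma A.2.** *Let $Y$ and $Z$ be functions of the variables, and possibly of independent auxiliary randomness. Suppose that, for some $s>0$ and $\nu=O(1)$,*
$$sY=F(Z)+\sum_{r=1}^\nu w_rV_r+\xi ,$$
*where the $w_r$ are positive integers with $w_{r+1}\ge Hw_r$ and the $V_r$ are hidden from $Z$. Suppose also that under $P_0$, $\xi$ is independent of $(Z,V)$ and is standard normal or uniform on $[0,1)$. Then, uniformly over functions $f$ and densities $q$,*
$$\mathbb E_P\big[-\log q(Y-f(Z))\big]\ \ge\ \nu a-\log s-O(1).$$

*Proof.* By rescaling we may take $s=1$, and we absorb $F$ into $f$. Let $\rho$ be the density of $Y-f(Z)$ under $P_0$, and put $\Lambda=\sum_r w_rV_r$. Primes denote an independent copy under $P_0$.

*Collisions.* The density $\kappa$ of $\xi-\xi'$ is unimodal and at most 1. Hence $\sum_{t\in\mathbb Z}\kappa(t+x)\le2$ for all $x$, and
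$$\|\rho\|_2^2=\mathbb E_0\,\kappa\big(\Lambda-\Lambda'-f(Z)+f(Z')\big)\le2\,\mathbb E_0\max_tP_0(\Lambda-\Lambda'=t\mid Z,Z').$$

For integers $|\delta_r|\le H-1$, we have $|\sum_{r<k}w_r\delta_r|<w_k$. Solving $\sum_rw_r\delta_r=t$ from the largest weight down thus leaves at most two choices per digit. By independence of the blocks $V_b$ and of their labels $C_b$,
$$\|\rho\|_2^2\le2^{\nu+1}\prod_b\ \mathbb E_0\max_\delta P_0\big(V_b-V_b'=\delta\mid C_b,C_b'\big).$$

A free block contributes at most $1/H$. A masked block contributes at most
$$\mathbb E_0\max_xP_0(D=x\mid D+M)=\frac{2H-1}{H^2}\le\frac2H .$$

For a line block, the labels $c,c'$ agree with probability $1/H$, and the maximum is then at most $3/H$. If $c\ne c'$, the system $x-x'=\delta_1$, $cx-c'x'=\delta_2$ has exactly one solution in $\mathbb F_H$. The exceptional points of $A_c$ and $A_{c'}$ add at most two pairs, so the maximum is at most $27/H^2$. A line block therefore contributes at most $30/H^2$.

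Altogether, $\|\rho\|_2^2=O(H^{-\nu})$.

*Change of measure.* The Donsker–Varadhan inequality states that $\mathbb E_P\varphi\le\mathrm{KL}(P\|P_0)+\log\mathbb E_0e^\varphi$. Apply it to $\varphi=\frac12\log q(Y-f(Z))$. By Cauchy–Schwarz,
$$\mathbb E_0e^\varphi=\int\rho\sqrt q\le\|\rho\|_2 .$$
The expected code length is thus at least $-\log\|\rho\|_2^2-2\,\mathrm{KL}(P\|P_0)$, and (5) completes the proof. □

In particular, the bound holds for $\ell(Y\mid S)$ whenever $Z$ determines $S$. All estimates below are uniform over codes.

## B Proofs of the Theorems

### B.1 Code Lengths of the Base Variables

For a predictor set $S$ that omits some base variable, let $k(S)$ be the least $k$ with $X_k\notin S$.

**Lemma B.1.** *In the extensions (1) and (2), the following hold for every additive-noise code and every $S\not\ni X_j$.*

*(a) If $S$ contains only base variables, then $\ell(X_j\mid S)=O(1)$.*

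*(b) If $W\in S$, then $\ell(X_j\mid S)\le-k(S)\,a+O(1)$.*

*(c) $\ell(X_j\mid S)\ge-\big(1+|S\cap\{X_1,\dots,X_{j-1}\}|\big)a-O(1)$.*

*(d) For Gaussian codes, (b) holds with equality.*

*Proof.* (a) The length lies between $h(X_j\mid X_{-j})$ and $\ell^+(X_j\mid\emptyset)$. Both are finite and independent of $H$.

(b) Let $k=k(S)\le j$. Consider the predictor
$$K_j+c_jH^{-1}+\sum_{i<k}\big(\sigma_{ij}-M_j(X_i)\big)H^{-i-1},$$
with $K_j$, $c_j$ and $\sigma_{ij}$ decoded from $W$. It is additive in $W,X_1,\dots,X_{k-1}$. Outside an event of negligible probability, it equals $X_j$ truncated to $k$ digits. That event contributes negligibly to the squared error, since the predictor is polynomially bounded in $H$ and $\mathbb EX_j^4<\infty$. The mean squared error is $O(H^{-2k})$.

(c) Let $J=\{i<j:X_i\notin S\}$. Let $Z$ consist of

- the $\tilde N_Y$, the base variables in $S$, and the integer parts of all base variables;
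- all keys of base variables, except $M_j(X_i)$ for $i\in J$;
- all $D_r(X_l)$ with $r\le l$, except $D_{i+1}(X_j)$ for $i\in J$;
- the sums $\sigma_{ij}$ for $i\in J$.

Then $Z$ determines the ideal means, and hence $S$. Among the first $n$ digits of $X_j$, those in positions $i+1$ with $i\in J$ are masked. Those in positions $j+1,\dots,p$ are free. Those in positions $p+1,\dots,n$ form line blocks, labeled by the keys of $X_j$.

Apply Lemma A.2 with $s=H^n$, $\nu=|J|+n-j$, and $\xi$ the fractional part of $H^nX_j$. This gives the lower bound $(|J|-j)a-O(1)$, which is the claim.

(d) Let $k=k(S)$. If $k=j$, use (c). Otherwise $k\in J$. Let $Y$ be $X_j$ truncated to $k+1$ digits, plus $H^{-k-1}\xi$ for a fresh uniform $\xi$. With $Z$ as in (c),
$$H^{k+1}Y=F(Z)+D_{k+1}(X_j)+\xi,$$
and the displayed digit is masked. Lemma A.2 with Gaussian $q$ shows that $\|Y-f(Z)\|_2\ge\beta H^{-k}$ for all $f$, with a constant $\beta>0$. Since $|Y-X_j|\le H^{-k-1}$, we get $\|X_j-f(Z)\|_2\ge\frac\beta2H^{-k}$ for large $H$. □

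Write $S_k=\{W,X_1,\dots,X_{k-1}\}$. Parts (b) and (c) give, for $j>k$ and every $Y\notin S_{k+1}$,
$$g(X_k,X_j\mid S_k)=a+O(1),\qquad g(Y,X_k\mid S_k)=O(1). \tag{6}$$
Together with (a), they give
$$g(W,X_j\mid\emptyset)=a+O(1). \tag{7}$$
Moreover, $\ell(X_j\mid S_j)\le-ja+O(1)$, whereas every proper subset of $S_j$ yields at least $-(j-1)a-O(1)$, by (a) or (c). Dropping a predecessor thus costs at least $a-O(1)$. For large $H$, this proves the pruning claims of Theorems 3.2 and 3.3.

### B.2 Proof of Theorem 3.2

Use the extension (1). Put $w=L(2H)^m(2L)^{p+1}$ and $T=\sum_i\mathbb I[X_i\ge0]$. Then $\|W/w-T\|_2\to0$.

If $X_i\notin S$, positivity of the base density gives
$$\mathbb E\operatorname{Var}(T\mid S)\ge\mathbb E\operatorname{Var}\big(\mathbb I[X_i\ge0]\mid X_{-i}\big)>0 .$$
For a Gaussian code and every proper subset $S$ of the base variables, including $\emptyset$, we therefore have
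$$\ell(W\mid S)=\log w+O(1)=ma+(p+2)\log L+O(1). \tag{8}$$

**Dominance.** Since $p\ge2$, (8) gives $g(X_j,W\mid\emptyset)=O(1)$. With (6) and (7), all margins equal $a+O(1)$.

By Bertrand's postulate, we can choose $H$ with $\gamma+C\le a\le\gamma+C+\log2$, where $C$ is a large constant. This proves part 1. It also gives the variance claim, because $\frac12\log\operatorname{Var}W=\log w+O(1)=ma+o(a)$.

**Lookahead.** Consider any sequence other than a complete order ending in $W$. By (8), $W$ saves $O(1)$ in it. By Lemma B.1, a base variable with predecessors $S$ saves $k(S)a+O(1)$ if $W\in S$, and $O(1)$ otherwise.

If $W\in S$, then $k(S)\le|S|$. Position $t$ thus saves at most $(t-1)a+O(1)$. The sequence $(W,X_1,X_2,\dots)$ attains this bound at every position.

With depth $2\le d\le p$, all sequences considered in the first round are of this kind. If a sequence does not start with $W$, its second position saves $O(1)$ instead of $a$. So $W$ is selected first.

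Now suppose that the prefix is $(W,X_1,\dots,X_{k-1})$ with $k<p$. If the next variable is not $X_k$, the position after it saves $ka+O(1)$ instead of $(k+1)a+O(1)$. So $X_k$ is selected, which proves part 2.

**Exhaustive search.** An order that does not end in $W$ saves at most $ma+O(1)$ in total. We have $\ell(W\mid X)=\frac12\log2\pi e$, so by (8), an order that ends in $W$ saves at least $ma+(p+2)\log L-O(1)$. Since $L\to\infty$, all optimal orders end in $W$. The total length of such an order is that of its base part plus $\frac12\log 2\pi e$. This proves part 3. □

### B.3 Proof of Theorem 3.3

Use the extension (2), in which $\mu_W$ has $m'=\binom p2+2p$ fields.

**Code lengths of $W$.** The size of $\mu_W$ gives $\ell(W\mid\emptyset)\le m'a+o(a)$. For lower bounds, we apply Lemma A.2 twice, with $s=1$ and $\xi=\tilde N_W$.

*Predictor $X_i$.* Let $Z$ contain $X_i$, the integer parts of the base variables, and all $c_l$ and $R_0(X_l)$. Let it also contain one summand of each sum $\sigma$, namely the one from $X_i$ if there is one. The other summands are free digits. The pairs $\lambda(c_l,R_l(U))$ are line blocks with labels $c_l$.

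*Predictor $U$.* Let $Z$ contain $\tilde N_U$, the integer parts of the base variables, all $c_l$, and all $M_t(X_l)$ with $t\ge1$. This determines $U$. The digits $D_{i+1}(X_j)$, $i<j$, are free. The pairs $\lambda(c_l,R_0(X_l))$ are line blocks with labels $c_l$.

In both cases $\nu=m'$, so
$$g(X_i,W\mid\emptyset)=o(a),\qquad g(U,W\mid\emptyset)=o(a). \tag{9}$$

**Code lengths of $U$.** With $Z=\lfloor\tilde N_U\rfloor$, all $2p$ fields of $\mu_U$ are free. Hence $\ell(U\mid\emptyset)\ge2pa-O(1)$.

For $1\le k\le p+1$, we claim that
$$\ell(U\mid S_k)=(p-k+1)a+o(a). \tag{10}$$

For the upper bound, decode $c_1,\dots,c_p$ from $W$ and read $M_l(X_l)$ from $X_l$ for $l<k$. This predicts all but the last $p-k+1$ fields of $\mu_U$ additively. The root mean squared error is $O(L(2H)^{p-k+1})$.

For the lower bound, let $Z$ contain $X_1,\dots,X_{k-1}$, $\tilde N_W$, $\lfloor\tilde N_U\rfloor$ and the keys of $U$. Let it also contain the integer parts, first $p$ digits and keys of all base variables, except $M_l(X_l)$ for $l\ge k$. This determines $S_k$.

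The $p-k+1$ excluded keys are free digits. The first $p$ fractional digits of $U$ are free, and the next $n-p$ form line blocks. Lemma A.2 with $s=H^n$ and $\nu=n+p-k+1$ proves (10).

**Dominance.** By (10),
$$g(W,U\mid\emptyset)\ge pa-o(a),\qquad g(X_k,U\mid S_k)=a+o(a).$$
Together with (6), (7) and (9), this shows that every margin along $(W,X_1,\dots,X_p,U)$ is at least $a-o(a)$. Taking $H$ large completes the proof. □

### B.4 Proof of Theorem 3.4

Use the extension (3). Fix $i$, and let $S$ be any set of variables outside the triple $\{X_i,U_i,W_i\}$. We claim that, up to additive errors $o(a)$,
$$\begin{array}{lll}\ell(X_i\mid S)=0,&\ell(X_i\mid S,U_i)\ge-ia,&\ell(X_i\mid S,W_i)=-ia,\\[2pt] \ell(U_i\mid S)=(i+p+1)a,&\ell(U_i\mid S,X_i)\le0,&\ell(U_i\mid S,W_i)\ge(p+1)a,\\[2pt] \ell(W_i\mid S)=(2i+p+1)a,&\ell(W_i\mid S,U_i)\le0,&\ell(W_i\mid S,X_i)=(2i+p+1)a.\end{array}$$

**Upper bounds.** For $U_i$ given $X_i$, and for $W_i$ given $U_i$, use the true mechanisms. For $X_i$ given $W_i$, decode $K_i$ and the first $i$ digits, as in Lemma B.1(b). In the remaining cases, use a constant predictor.

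**Lower bounds.** The triples are independent under $P_0$, so we include all other triples in $Z$. We then apply Lemma A.2 as follows.

| Code length | Further contents of $Z$ | Hidden digits | $s$ |
|---|---|---|---|
| $X_i\mid S$ | $\lfloor X_i\rfloor$ | none | $1$ |
| $X_i\mid S,U_i,W_i$ | $\tilde N_{U_i}$, $\tilde N_{W_i}$; the integer part, first $i$ digits and keys of $X_i$ | digits $i+1,\dots,n$ of $X_i$ | $H^n$ |
| $U_i\mid S$ | $\lfloor X_i\rfloor$, $\lfloor\tilde N_{U_i}\rfloor$ | all $i+p+1$ fields | $1$ |
| $U_i\mid S,W_i$ | $\lfloor\tilde N_{U_i}\rfloor$, $\tilde N_{W_i}$, the keys of $U_i$; the integer part and first $i$ digits of $X_i$ | the last $p+1$ fields and $n$ fractional digits | $H^n$ |
| $W_i\mid S,X_i$ | $X_i$ | all $2i+p+1$ fields | $1$ |

Each bound also holds for smaller predictor sets, which proves the claim.

**Selection.** Call a triple *untouched* if none of its members has been selected. The parent sets of its members then lie outside the triple. The estimates above give
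$$\begin{aligned}\Delta(X_i,U_i)&\ge(p+1)a-o(a),\\ \Delta(U_i,W_i)&\ge(p+1)a-o(a),\\ \Delta(W_i,X_i)&=ia+o(a).\end{aligned}$$
For $Y$ outside the triple, $g(Y,X_i\mid S_{X_i})=o(a)$ and $g(X_i,Y\mid S_Y)\ge0$. Hence $\Delta(X_i,Y)\ge-o(a)$.

In an untouched triple, the worst-case margin of $X_i$ is therefore $-ia+o(a)$. The worst-case margins of $U_i$ and $W_i$ are at most $-(p+1)a+o(a)$. For large $H$, whenever the maximin rule selects from an untouched triple, it thus selects $X_i$ for the least untouched index $i$. The base variables are selected in the order $X_1,\dots,X_p$. □

### B.5 Proof of Theorem 3.5

**Part 1.** Relabel the base variables so that the dominant order is $(W,X_1,\dots,X_p)$. Adding the $j$ predecessors of $X_j$ one at a time gains at least $\gamma$ each. Summing over $j$ and using $\ell\ge h$ gives
$$\gamma\,\frac{p(p+1)}2\le\sum_j\ell^+(X_j\mid\emptyset)-h(X\mid W)=\sum_j\ell^+(X_j\mid\emptyset)-h(X)+I(X;W).$$
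The claim follows from $I(X;W)=h(W)-h(N_W)\le\frac12\log\operatorname{Var}W$.

**Part 2.** The constant is finite because $h(X)$ and all variances are finite. Under $\ell^-$ we have $\ell^-(Y\mid\emptyset)=h(Y)$, so $g(V,Y\mid\emptyset)\le I(V;Y)$.

If a base variable $X_i$ comes first, its margin over another base variable $X_j$ is at most $I(X_i;X_j)\le I(X_i;X_{-i})$.

If $W$ comes first, write $W=f_i(X_i)+W'$, where $W'$ depends only on $X_{-i}$ and $N_W$. Then $\ell^-(W\mid X_i)\le h(W')$. The margin of $W$ over $X_i$ is thus at most
$$I(X_i;W)-h(W)+h(W')=h(W')-h(W'\mid X_i)\le I(X_i;X_{-i}),$$
where the last step is the data processing inequality. In both cases, some first-round margin is below $\gamma$. □
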